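# Online Learning in the Batch Dimension: Mistake Bounds for UMD Norms and a Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** A batch learner pays for the fat-shattering dimension of its data, which can be far below the dimension delivered by a random projection. We ask when an online learner, which cannot inspect the data beforehand, can do as well. Let the hypotheses form the unit ball of a normed space with a finite one-sided UMD constant $\beta$. This covers Hilbert spaces and the $L_p$, Sobolev and Schatten spaces with $1<p<\infty$. We give a deterministic learner which makes $O\big(\int_{c\gamma/\beta}^\infty \mathrm{fat}(s)\,ds/s\big)$ mistakes on every sequence separable with margin $\gamma$. Here $c$ is an absolute constant and fat is the fat-shattering dimension of the sequence itself. The learner needs to know only the norm, but it is not computationally efficient.

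On every bounded domain, this integral determines the sequential fat-shattering dimension, up to absolute constants and a factor $O(\beta)$ in the scale. We also prove a converse. A sequence-dependent bound of this form holds uniformly over the finite dimensional subspaces of $\ell_2$-sums of a space if and only if $\beta$ is finite. For that family the linear dependence on $\beta$ is optimal.

## 1 Introduction

Dimensionality reduction lets a learner pay for the complexity of its data rather than for the length of their representation. In batch learning the data are available when the reduction is chosen. An online learner has to choose as the data arrive.

Gilad-Bachrach [1] studied this problem for the online Bayes Point Machine (BPM) [2,3], which makes $O(d\ln(2/\gamma))$ mistakes on unit vectors in $\mathbb R^d$ with margin $\gamma$. Using random projections, he replaced $d$ by roughly $\gamma^{-2}\ln T$ on sequences of length $T$. He also pointed out that the method is tied to the Euclidean norm and might fail for algorithms such as Winnow. This leaves two questions. How far can the dimension be reduced online, and for which norms?

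The natural target is the fat-shattering dimension, which governs batch learning with a margin [4,5]. Online learning is governed by its sequential analogue [6,7], and the two can be far apart. For the convex hull of the threshold functions on the line, the first is finite at every scale while the second is infinite at small scales.

We show that the gap is controlled by a constant $\beta$ of the norm, which measures how much a martingale can grow when its increments receive random signs. It is finite for every space with unconditional martingale differences (UMD) [8,9]. Write $H_S(\tau)=\int_\tau^\infty \mathrm{fat}_S(s)\,ds/s$. When $\beta$ is finite, one learner makes at most

$$120\,H_S\!\left(\frac{\gamma}{12000\,\beta}\right)$$

mistakes on every sequence $S$ separable with margin $\gamma$ (theorem 2). Thus the input dimension in the BPM bound can be replaced by the batch dimension. For every norm and every bounded domain $X$, the sequential dimension is at least $H_X(\gamma)/25$ (theorem 1), so the integral is the right quantity. Finally, suppose that a bound $A\,H_S(\gamma/B)$ is achievable in all finite dimensional subspaces of $\ell_2$-sums of the space. Then $\beta\le 8AB$ (theorem 3).

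The closest earlier work is that of Foster, Rakhlin and Sridharan [10]. They proved that in UMD spaces regret can be bounded by the empirical Rademacher complexity, and that a decoupling inequality is necessary for this. We take from them the idea of using Burkholder's method [11] in an online potential. Their theorem does not give our bound: the Rademacher complexity of $T$ Euclidean unit vectors is of order $\sqrt T$ even in the plane, so it does not detect low dimension. Srebro, Sridharan and Tewari [12] related worst-case regret to uniform convexity.

Recently Bullins et al. [13] showed that the two fat-shattering dimensions agree up to logarithms when the hypotheses form an $\ell_p$ ball and the domain is an $\ell_q$ ball. They deduced nearly optimal rates for convex optimization; see [14] for efficient algorithms. Our comparison holds for every UMD ball and every bounded domain. It also yields a bound for convex optimization (corollary 2).

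## 2 The Batch Dimension

Throughout, $E$ is a nonzero real normed space and $W$ is its closed unit ball. Hypotheses belong to $W$ and instances to $E^*$.

In each round the learner receives an instance $x$ and a threshold $c$, predicts a label, and then sees the true label $y\in\{\pm1\}$. A sequence is *separable with margin* $\gamma>0$ if some $w^*\in W$ satisfies $y(\langle w^*,x\rangle-c)\ge\gamma$ in all rounds. Homogeneous classification is the case $c=0$.

**Definition 1.** *The points $x_1,\dots,x_k$ are **$s$-shattered** if for every $y\in\{\pm1\}^k$ there is $w\in W$ with $y_i\langle w,x_i\rangle\ge s$ for all $i$. For a finite sequence or a bounded set $S$ of instances, $\mathrm{fat}_S(s)$ is the largest number of $s$-shattered points in $S$, and*

$$H_S(\tau)=\int_\tau^\infty \mathrm{fat}_S(s)\,\frac{ds}{s}.$$

Since $W$ is convex and symmetric, allowing thresholds would not change this definition. Put $s_j=\sup\{s>0:\mathrm{fat}_S(s)\ge j\}$, with $\sup\emptyset=0$. Then $s_1\ge s_2\ge\cdots$, and $s_1$ equals $R=\sup_{x\in S}\|x\|$. Writing $\ln_+=\max(\ln,0)$, we have

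$$H_S(\tau)=\sum_j\ln_+\frac{s_j}{\tau},\qquad \ln_+\frac R\tau\le H_S(\tau)\le \mathrm{fat}_S(\tau)\ln_+\frac R\tau. \tag{1}$$

For Euclidean unit vectors in $\mathbb R^d$ we have $\mathrm{fat}_S(s)\le\min(d,s^{-2})$, and so $H_S(\tau)\le\min(d\ln_+(1/\tau),\tau^{-2})$. The integral therefore contains both the BPM bound and the perceptron bound.

We will measure $H_S$ by volumes. For $S=(x_1,\dots,x_m)$, let $K\subset\mathbb R^m$ be the closure of $\{(\langle w,x_i\rangle)_i:w\in W\}$. Let $C=[-1,1]^m$ and set

$$\Lambda_S(r)=\ln\frac{\mathrm{vol}(K+rC)}{\mathrm{vol}(rC)}.$$

**Lemma 1.** *For every $r>0$,*

$$\ln 2\sum_{j\ge1}\mathrm{fat}_S(3^jr)\;\le\;\Lambda_S(r)\;\le\;\frac m{25}+2H_S\!\left(\frac r{100}\right).$$

The upper estimate is a multiscale version of the volumetric Sauer–Shelah arguments of Rudelson and Vershynin [15]. All lemmas, and theorem 1 below, are proved in Appendix A.

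**Definition 2.** *Consider complete binary trees whose internal nodes carry pairs $(x,c)\in X\times\mathbb R$ and whose two outgoing edges carry the labels $\pm1$. The **sequential fat-shattering dimension** $\mathrm{sfat}_X(\gamma)$ is the largest depth of such a tree in which every root-to-leaf path is separable with margin $\gamma$.*

By walking down the tree, an adversary forces any deterministic learner to make $\mathrm{sfat}_X(\gamma)$ mistakes.

**Theorem 1.** *For every normed space $E$, bounded $X\subset E^*$ and $\gamma>0$,*

$$\mathrm{sfat}_X(\gamma)\ge H_X(\gamma)/25.$$

## 3 Martingales and Projected Bayes Points

Let $\varepsilon_t,\varepsilon'_t$ be independent uniform signs. A finite sequence $(d_t)$ is *predictable* if each $d_t$ is a function of $\varepsilon_1,\dots,\varepsilon_{t-1}$.

**Definition 3.** *The **one-sided UMD constant** $\beta=\beta(E)\in[1,\infty]$ is the least constant such that every predictable sequence in $E$ satisfies*

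$$\mathbb E\Big\|\sum_t\varepsilon'_td_t\Big\|^2\le\beta^2\,\mathbb E\Big\|\sum_t\varepsilon_td_t\Big\|^2.$$

This is the dyadic form of one of the two inequalities into which Garling [8] split the UMD property. Hence $\beta$ is at most the UMD constant. It equals 1 in Hilbert space and is finite in the $L_p$, Sobolev and Schatten spaces for $1<p<\infty$ [9]. For $\ell_1^n$, the norm of Winnow, it is $O(\log n)$ (see [10]). It does not increase under taking subspaces or $\ell_2$-sums.

A list $D=(\delta_1,\dots,\delta_k)$ of vectors in $E$, possibly empty, projects an instance $x$ to $(\langle\delta_i,x\rangle)_i\in\mathbb R^k$. We place the uniform prior on $[-2,2]^k$ over the weights in this projection. In the original space this gives the random hypothesis

$$\xi_D=\sum_i\theta_i\delta_i,\qquad \theta\text{ uniform on }[-2,2]^k.$$

We write $D\oplus\delta$ for the list with $\delta$ appended. Our learner weighs the price of a projection against the volume of the version space in it.

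Assume $\beta<\infty$. The price is a Burkholder-type function,

$$U(w,D)=\sup\ \mathbb E\left[\Big\|\xi_D+\sum_t2\theta'_ta_td_t\Big\|^2-36\beta^2\Big\|w+\sum_t\varepsilon_td_t\Big\|^2\right].$$

The supremum is over predictable $d_t\in E$ and predictable $a_t\in\{0,1\}$. The $\theta'_t$ are uniform on $[-2,2]$, and are independent of each other, of $\theta$ and of $\varepsilon$.

**Lemma 2.** *$U$ is finite, $U(w,\emptyset)\le0$, and $U(w,D)\ge\mathbb E\|\xi_D\|^2-36\beta^2\|w\|^2$. For $p\in\{\frac12,\frac14,\frac18,\dots\}$ and all $w,\delta\in E$,*

$$U(w+p\delta,D)\ge(1-p)\,U(w,D)+p\,U(w+\delta,D\oplus\delta).$$

A *version space* is a set $V=\{v\in E:\langle v,x_i\rangle>c_i\text{ for }i\le t\}$. We do not intersect it with $W$. For $w\in V$, define the *centered volume*

$$Z(V,w,D)=\inf_{\lambda\in\mathbb R^k}\mathbb E\left[\mathbf 1_V(w+\xi_D)\,e^{\langle\lambda,\theta\rangle}\right]\in(0,1].$$

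The minimizing $\lambda$ tilts the prior so that $w$ becomes the center of gravity, or Bayes point, of the projected version space.

The analysis of BPM rests on Grünbaum's theorem [16], by which a cut through the center of gravity removes a constant fraction of the volume. The next lemma retains a constant gain when the center moves and the direction of the move is added to the projection.

**Lemma 3.** *Let $V'=V\cap\{v:\langle v,x\rangle>c\}$, $w\in V$, $w+\delta\in V'$ and $0<p<1$. If $\langle w+p\delta,x\rangle\le c$, then for every $D$,*

$$(1-p)\ln Z(V,w,D)+p\ln Z(V',w+\delta,D\oplus\delta)\le\ln Z(V,w+p\delta,D)-0.16\,p.$$

## 4 Learning in the Batch Dimension

We describe the learner in terms of cuts. It holds a hypothesis $w\in W$ until it receives a functional $x$, called a *cut*, and then it chooses a new hypothesis.

In classification it predicts the sign of $\langle w,x\rangle-c$, and after a mistake it uses $yx$ as the cut. Separability with margin $\gamma$ then gives $\langle w^*-w,yx\rangle\ge\gamma$.

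For an integer $m\ge1$ and $w\in W\cap V$, let

$$Q_m(V,w)=\sup_D\left[-\ln Z(V,w,D)-\frac m{900\beta^2}\,U(w,D)\right],\qquad \Phi_m(V)=\inf_{w\in W\cap V}Q_m(V,w).$$

Taking $D=\emptyset$ shows that $Q_m\ge0$, and lemma 4 below shows that $Q_m$ is finite. The parameter $m$ is a guess for the number of cuts. As in [1], the learner restarts with a larger guess when the current one is used up.

---

**Algorithm 1** Projected Bayes Point Learner

1. **for** $m=1,2,4,\dots$
   - (a) $V\leftarrow E$ and $p\leftarrow2^{-m-1}$
   - (b) **repeat** $m$ times
     - i. choose $w\in W\cap V$ with $Q_m(V,w)\le\Phi_m(V)+p/100$, or $w=0$ if $W\cap V=\emptyset$
     - ii. use $w$ until a cut $x$ arrives
     - iii. $V\leftarrow V\cap\{v:\langle v-w,x\rangle>2p\|x\|\}$
2. **endfor**

---

**Theorem 2.** *Assume $\beta(E)<\infty$. Let $S=(x_1,\dots,x_M)$ be the first $M$ cuts received by algorithm 1, and let $w_t$ be its hypothesis when $x_t$ arrives. If some $w^*\in W$ satisfies $\langle w^*-w_t,x_t\rangle\ge\gamma>0$ for all $t\le M$, then*

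$$M\le120\,H_S\!\left(\frac\gamma{12000\,\beta}\right).$$

*In particular, this bounds the number of mistakes on any sequence separable with margin $\gamma$, with $S$ taken to be the sequence of instances.*

The instances may be chosen adaptively. The proof combines an upper bound on the potential with a lower bound on its growth.

**Lemma 4.** *Let $V=\{v:\langle v,x_i\rangle>c_i\text{ for }i\le t\}$, where $t\le m$, and let $S=(x_1,\dots,x_t)$. If $w\in W$ and $\gamma>0$ satisfy $\langle w,x_i\rangle>c_i+\gamma/2$ for all $i$, then*

$$Q_m(V,w)\le\ln\frac43+\frac{2m}{25}+2H_S\!\left(\frac\gamma{12000\,\beta}\right).$$

**Lemma 5.** *If step (b)iii replaces $V$ by $V'$ and $W\cap V'\ne\emptyset$, then $\Phi_m(V')\ge\Phi_m(V)+0.15$.*

*Proof (of theorem 2).* Assume $M\ge1$ and write $H=H_S(\gamma/(12000\beta))$. Since $\gamma\le2\|x_1\|$, (1) gives $H\ge\ln6000>8$. Let $m$ be the length of the last completed pass of the outer loop. Then $M<4m$, so it suffices to show that $m\le30H$.

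Suppose first that some cut in this pass has $2^{-m}\|x_t\|\ge\gamma/2$. Then (1) gives $H\ge m\ln2$, and we are done.

Otherwise $w^*$ satisfies every constraint of the pass with slack greater than $\gamma/2$. The potential starts at a nonnegative value. Applying lemmas 5 and 4 to the final version space $V$ of the pass gives

$$0.15\,m\le\Phi_m(V)\le Q_m(V,w^*)\le\ln\tfrac43+0.08\,m+2H.$$

Thus $0.07\,m\le2.1\,H$, as required. For classification, note that $H_S$ is unchanged by changing the signs of points and does not decrease when points are added. □

Theorems 1 and 2 together determine the sequential dimension.

**Corollary 1.** *If $\beta(E)<\infty$, then for every bounded $X\subset E^*$ and every $\gamma>0$,*

$$\frac1{25}\int_\gamma^\infty\mathrm{fat}_X(s)\frac{ds}s\;\le\;\mathrm{sfat}_X(\gamma)\;\le\;120\int_{\gamma/(12000\beta)}^\infty\mathrm{fat}_X(s)\frac{ds}s.$$

*In particular, if $\mathrm{fat}_X(s)=\Theta(s^{-r})$ as $s\to0$, for some $r>0$, then $\mathrm{sfat}_X(s)=\Theta(s^{-r})$.*

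Since its hypotheses stay in $W$, algorithm 1 is also an optimization method.

**Corollary 2.** *Assume $\beta(E)<\infty$. Let $f:W\to\mathbb R$ be convex, and suppose that an oracle returns its values together with subgradients in a bounded set $X$. Run algorithm 1 with the negated subgradients as cuts. After more than $120\,H_X(\epsilon/(12000\beta))$ queries, the best point queried is $\epsilon$-optimal.*

*Proof.* If none of $w_1,\dots,w_M$ is $\epsilon$-optimal, some $w^*\in W$ has $f(w_t)-f(w^*)\ge\epsilon$ for all $t$. The subgradients $g_t$ then satisfy $\langle w^*-w_t,-g_t\rangle\ge\epsilon$, and theorem 2 applies. □

For convex symmetric $X$, Srebro and Sridharan [17] proved that $\mathrm{fat}_X$, at a scale proportional to $\epsilon$, is a lower bound on the number of queries. Sridharan [18, Section 10.1.2] asked whether it determines that number. For feasible sets that are unit balls with finite $\beta$, corollary 2 and (1) show that it does, up to one logarithm and a factor $O(\beta)$ in the scale. When $\mathrm{fat}_X(s)=\Theta(s^{-r})$ with $r>0$, the logarithm disappears.

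## 5 Necessity of the Martingale Condition

The $\ell_2$-sum of $q$ copies of $E$ is $E^q$ with the norm $(\sum_i\|w_i\|^2)^{1/2}$. Forming such a sum corresponds to concatenating feature maps, and passing to a subspace imposes linear constraints on the weights. Let $\mathcal S(E)$ be the family of nonzero finite dimensional subspaces of these sums. Theorem 2 holds throughout $\mathcal S(E)$ with the constant $\beta(E)$. The next theorem is the converse.

**Theorem 3.** *Let $A,B>0$. Suppose that every space in $\mathcal S(E)$ has a learner, possibly randomized, which makes at most $A\,H_S(1/B)$ mistakes in expectation on every homogeneous sequence that is separable with margin 1 and has instances $S$. Then*

$$\beta(E)\le8AB.$$

The learners here need not predict with linear hypotheses. Theorems 2 and 3 show that a bound $A\,H_S(\gamma/B)$ is achievable throughout $\mathcal S(E)$, for some $A$ and $B$, exactly when $\beta(E)<\infty$. For $A=120$, the best $B$ lies between $\beta/960$ and $12000\beta$.

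The proof turns a martingale that grows under random signs into a learning problem. Its labels are unpredictable, but each of its sequences has a small batch dimension.

**Lemma 6.** *Let $d_1,\dots,d_n$ be a predictable sequence in $E$, with no $d_j$ identically zero. Suppose that $\mathbb E\|\sum\varepsilon_jd_j\|^2=1$, and put $b=(\mathbb E\|\sum\varepsilon'_jd_j\|^2)^{1/2}$. There is a constant $\kappa$ such that for every integer $N\ge1$ there are an integer $L\in[N,N+n]$, a space $E_0\in\mathcal S(E)$, and sequences $S_y=(x_1,\dots,x_L)$ in $E_0^*$, indexed by $y\in\{\pm1\}^L$, with the following properties.*

1. *The instance $x_t$ depends only on $y_1,\dots,y_{t-1}$.*
2. *Some unit vector $w_y\in E_0$ has $\langle w_y,x_t\rangle=y_t$ for all $t$.*
3. *Every $S_y$ satisfies $s_1\le\kappa\sqrt L$, and $s_k\le\dfrac{4N}{b(k-n)}$ for $k>n$.*

*Proof (of theorem 3).* By continuity and scaling, it suffices to show that $b\le8AB$ for sequences $(d_j)$ as in lemma 6. Draw $y$ uniformly and present $S_y$ with the labels $y$. By property 1, every learner makes $L/2\ge N/2$ mistakes in expectation. By property 2, each sequence is separable with margin 1.

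We have $\sum_{l\ge1}\ln_+(a/l)\le\int_0^a\ln(a/u)\,du=a$. Hence property 3 and (1) give

$$\frac N2\le A\max_yH_{S_y}(1/B)\le A\left(n\ln_+\big(B\kappa\sqrt{N+n}\big)+\frac{4NB}b\right).$$

Divide by $N$ and let $N\to\infty$. □

## 6 Discussion

Random projections reduce the dimension by preserving Euclidean distances. Our learner does not preserve distances. Its analysis projects the data onto directions in which the hypothesis moves, and the constant $\beta$ controls the norm of a random combination of these directions. This is why the argument extends beyond Hilbert space. For the norm of Winnow on $n$ features, the cost is a factor $O(\log n)$ in the scale at which the batch dimension is measured.

Uniform convexity, the usual condition for dimension-free online bounds [12], is not enough to match the batch dimension. There are superreflexive spaces that are not UMD [19], and a space is UMD whenever both it and its dual have finite $\beta$ [8,9]. After renorming, this gives a uniformly convex $E$ with $\beta(E)=\infty$, to which theorem 3 applies.

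The results have three limitations. First, algorithm 1 optimizes over all projections and evaluates a supremum over martingales, so we make no claim about its running time. Second, we treat only separable sequences. Third, theorem 3 concerns bounds in terms of the observed sequence, over the whole family $\mathcal S(E)$. We do not know whether the fixed-domain inequality of corollary 1, assumed over that family, already forces $\beta$ to be finite.

## A Supplementary Material

We use four standard facts.

- **(F1)** Integrating a log-concave function over some of its variables gives a log-concave function [20].
- **(F2)** Under a log-concave probability density, a closed halfspace containing the mean has probability at least $1/e$ [21].
- **(F3)** A log-concave density on $\mathbb R$ with standard deviation $\sigma$ is bounded by $1/\sigma$ [21].
- **(F4)** If $|\alpha_t|\le1$, then $\mathbb E\|\sum\varepsilon'_t\alpha_tv_t\|^2\le\mathbb E\|\sum\varepsilon'_tv_t\|^2$ for fixed vectors $v_t$ [9].

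We write $P_I$ for the projection onto the coordinates in $I$. A nonempty set in dimension zero has volume 1. For a random vector $Y$ in $E$, we put $\|Y\|_{L_2}=(\mathbb E\|Y\|^2)^{1/2}$.

### Proof of lemma 1

*Lower bound.* Let $J$ index an $r$-shattered set. Every linear functional $a$ takes a value of at least $r\|a\|_1$ on $P_JK$. By separation, $P_JK\supseteq[-r,r]^J$. Thus $T=K+rC$ satisfies $P_JT\subseteq P_J(2K)$.

For each $z\in P_JT$, the fiber of $T+2K$ over $2z$ therefore contains a translate of the fiber of $T$ over $z$. Integrating over $z$ gives $\mathrm{vol}(T+2K)\ge2^{|J|}\mathrm{vol}(T)$. Since $T+2K=3(K+\frac r3C)$, this says that

$$\Lambda_S(r/3)\ge\Lambda_S(r)+\mathrm{fat}_S(r)\ln2.$$

Apply this at the scales $3r,9r,\dots$ and use $\Lambda_S\ge0$.

*Upper bound.* Let $\mathcal V_k=\max_{|I|=k}\mathrm{vol}(P_IK)$. We show by induction on $k$ that

$$\mathcal V_k\le\prod_{j=1}^k8s_{\lceil j/2\rceil}. \tag{2}$$

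This is trivial for $k=0$. Fix $I$ of size $k\ge1$ and a number $a>2s_{\lceil k/2\rceil}$.

For a compact convex set $T$ and a coordinate $i$, let $T'$ be the projection of $T$ that deletes coordinate $i$, and let $T''=\{z:z+[0,a]e_i\subseteq T\}$. Both sets are compact and convex. Each line parallel to $e_i$ meets $T$ in an interval, so

$$\mathrm{vol}(T)\le a\,\mathrm{vol}(T')+\mathrm{vol}(T'').$$

Start with $P_IK$ and apply this to each coordinate in turn. We obtain sets $T_J\subset\mathbb R^J$, one for each $J\subseteq I$, such that

$$\mathrm{vol}(P_IK)\le\sum_{J\subseteq I}a^{k-|J|}\,\mathrm{vol}(T_J),\qquad T_J+[0,a]^J\subseteq P_JK.$$

If $T_J$ is nonempty, symmetry and convexity give $P_JK\supseteq[-a/2,a/2]^J$. By the choice of $a$, this forces $|J|<k/2$. Let $a$ decrease to $2s_{\lceil k/2\rceil}$. The induction hypothesis and the monotonicity of $(s_j)$ give

$$\mathcal V_k\le2^k\max_{i<k/2}\,(2s_{\lceil k/2\rceil})^{k-i}\,\mathcal V_i\le\max_{i<k/2}4^{k+i}\prod_{j=1}^ks_{\lceil j/2\rceil}.$$

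This proves (2).

Adding an axis-parallel segment of length $2r$ to a convex set increases its volume by $2r$ times the volume of its projection along that axis. Doing so for all $m$ axes, and then using (2) and (1), we get

$$e^{\Lambda_S(r)}=\sum_I\frac{\mathrm{vol}(P_IK)}{(2r)^{|I|}}\le\sum_{k=0}^m\binom mk25^{-k}\prod_{j=1}^k\frac{100\,s_{\lceil j/2\rceil}}r\le\Big(1+\frac1{25}\Big)^me^{2H_S(r/100)}.\qquad\square$$

### Proof of theorem 1

Let $L=\mathrm{sfat}_X(\gamma)$. Clearly $\mathrm{fat}_X(\gamma)\le L$. We may assume that $L<\infty$ and $\mathrm{fat}_X(\gamma)\ge1$.

For each power of two $k\le\mathrm{fat}_X(\gamma)$, choose $k$ points of $X$ that are $(s_k/2)$-shattered, where $s_k$ refers to $X$. List all these points in a sequence $S$. Its length is $m\le2L$, and $\mathrm{fat}_S(s)\ge\mathrm{fat}_X(2s)/2$ for $s\ge\gamma$. By lemma 1,

$$\Lambda_S(\gamma)\ge\frac{\ln2}2\sum_{j\ge1}\mathrm{fat}_X(2\cdot3^j\gamma)\ge\frac{\ln2}{2\ln3}\,H_X(6\gamma). \tag{3}$$

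Let $T\subset\mathbb R^m$ be a convex body of volume at least $(34\gamma)^m$. Let $Y$ be uniform on $T$, and let $\sigma_i$ be the standard deviation of $Y_i$. Differential entropy is subadditive, and for a given variance it is maximized by a Gaussian. Hence $\ln\mathrm{vol}(T)\le\sum_i\ln(\sqrt{2\pi e}\,\sigma_i)$, and some $\sigma_i$ is at least $8\gamma$.

Let $c$ be the median of this $Y_i$. By (F1) and (F3), each of the convex sets

$$T\cap\{z_i\ge c+2\gamma\},\qquad T\cap\{z_i\le c-2\gamma\}$$

has at least a quarter of the volume of $T$.

Split $K+\gamma C$ recursively in this way, labelling each node by $(x_i,c)$. A point in a leaf is within $\gamma$ of a point of $K$ in every coordinate. Since leaves have positive volume, we may take the point to satisfy the inequalities on its path strictly. Hence every path is separable with margin $\gamma$.

The recursion cannot be completed to depth $L+1$, so $\mathrm{vol}(K+\gamma C)<4^L(34\gamma)^m$. It follows that

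$$\Lambda_S(\gamma)\le L\ln4+m\ln17\le7.06\,L.$$

Together with (3), this gives $H_X(\gamma)\le H_X(6\gamma)+L\ln6\le25L$. □

### Proof of lemma 2

Taking all $d_t=0$ gives the lower bound on $U$.

For the upper bound, let $f=\sum\varepsilon_td_t$ and $\rho=\|w+f\|_{L_2}$. Condition on $\varepsilon$ and on the $|\theta'_t|$, and apply (F4). Definition 3 then gives

$$\Big\|\sum_t2\theta'_ta_td_t\Big\|_{L_2}\le4\beta\|f\|_{L_2}\le4\beta(\|w\|+\rho).$$

The expectation defining $U$ is therefore at most

$$2\big(\|\xi_D\|_{L_2}+4\beta\|w\|\big)^2+32\beta^2\rho^2-36\beta^2\rho^2.$$

Hence $U$ is finite and $U(0,\emptyset)\le0$.

Any two choices of $(d_t,a_t)$ can be joined by a first step with $d_1=d$, after which the sign $\varepsilon_1$ selects the continuation. Taking $a_1=0$ and $a_1=1$ gives, respectively,

$$U(v,D)\ge\tfrac12U(v-d,D)+\tfrac12U(v+d,D), \tag{4}$$

$$U(v,D)\ge\tfrac12U(v-d,D\oplus2d)+\tfrac12U(v+d,D\oplus2d). \tag{5}$$

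The function $U$ is even in its first argument, so (4) gives $U(w,\emptyset)\le U(0,\emptyset)\le0$.

By Jensen's inequality, $U(w,D\oplus\delta)\ge U(w,D)$. Thus (5), with $v=w+\delta/2$ and $d=\delta/2$, proves the last claim for $p=1/2$. Inequality (4), with $v=w+p\delta/2$ and $d=p\delta/2$, carries it from $p$ to $p/2$. □

### Proof of lemma 3

Let $w'=w+p\delta\in V$ and $q=1-p$. Since $V$ is open, the origin is interior to the convex set $\{\theta\in[-2,2]^k:w'+\xi_D\in V\}$. The integral of $e^{\langle\lambda,\theta\rangle}$ over this set tends to infinity with $|\lambda|$. The infimum defining $Z(V,w',D)$ is therefore attained at some $\lambda$. The gradient vanishes there, so the log-concave density on the cube proportional to $\mathbf 1_V(w'+\xi_D)e^{\langle\lambda,\theta\rangle}$ has mean zero.

For $u\in\mathbb R$, define

$$\varphi(u)=\mathbb E\big[\mathbf 1_V(w'+u\delta+\xi_D)e^{\langle\lambda,\theta\rangle}\big],\qquad \psi(u)=\mathbb E\big[\mathbf 1_{V'}(w'+u\delta+\xi_D)e^{\langle\lambda,\theta\rangle}\big].$$

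Both functions are log-concave by (F1), and $\psi\le\varphi$. Moreover $\varphi(0)=Z(V,w',D)$, and $\varphi$ is positive near 0. Hence there is $a\in\mathbb R$ with $\varphi(u)\le\varphi(0)e^{au}$ for all $u$. In particular,

$$Z(V,w,D)\le\varphi(-p)\le\varphi(0)e^{-ap}. \tag{6}$$

The function $g(u)=\psi(u)e^{-au}/\varphi(0)$ is log-concave and takes values in $[0,1]$. The set $\{\theta:\langle w'+\xi_D,x\rangle\le c\}$ contains the origin, and it is either a closed halfspace or the whole space. By (F2), $g(0)\le1-1/e$. (For $k=0$ we have $g(0)=0$.) Consequently,

$$g(u)+g(-u)\le1+g(u)g(-u)\le1+g(0)^2<1.4,$$

and so $\int_{-1}^1g\le1.4$.

The interval $[q-2,q+2]$ has length 4 and contains $[-1,1]$. Using the tilt $(\lambda,-a)$ for the list $D\oplus\delta$, we obtain

$$Z(V',w+\delta,D\oplus\delta)\le\frac14\int_{-2}^2\psi(q+u)e^{-au}\,du=\frac{\varphi(0)e^{aq}}4\int_{q-2}^{q+2}g\le0.85\,\varphi(0)e^{aq}. \tag{7}$$

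Add $q$ times the logarithm of (6) to $p$ times the logarithm of (7). The terms containing $a$ cancel, and $\ln0.85<-0.16$. □

### Proof of lemma 4

Fix $D$. Put $\rho=\|\xi_D\|_{L_2}$ and $r=\max(\rho,30\beta)$. Let $Y=(\langle\xi_D,x_i\rangle)_{i\le t}$ and $C'=[-\gamma/2,\gamma/2]^t$.

The event $Y\in C'$ implies $w+\xi_D\in V$, and it is invariant under $\theta\mapsto-\theta$. Since $\cosh\ge1$, it follows that $Z(V,w,D)\ge\Pr[Y\in C']$.

The function $z\mapsto\Pr[Y\in z+C']$ is even, and it is log-concave by (F1). It is therefore largest at $z=0$. By Markov's inequality, $Y\in2rK$ with probability at least $3/4$. Hence

$$\tfrac34\mathrm{vol}(C')\le\int_{2rK+C'}\Pr[Y\in z+C']\,dz\le\mathrm{vol}(2rK+C')\,\Pr[Y\in C'].$$

By lemma 1,

$$-\ln Z(V,w,D)\le\ln\tfrac43+\Lambda_S\Big(\frac\gamma{4r}\Big)\le\ln\tfrac43+\frac m{25}+2H_S\Big(\frac\gamma{400r}\Big).$$

Since $\mathrm{fat}_S\le m$ and $2\ln_+u\le u^2$,

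$$2H_S\Big(\frac\gamma{400r}\Big)\le2H_S\Big(\frac\gamma{12000\beta}\Big)+2m\ln_+\frac\rho{30\beta}\le2H_S\Big(\frac\gamma{12000\beta}\Big)+\frac{m\rho^2}{900\beta^2}.$$

On the other hand, lemma 2 and $\|w\|\le1$ give

$$-\frac m{900\beta^2}\,U(w,D)\le-\frac{m\rho^2}{900\beta^2}+\frac m{25}.$$

When these estimates are added, the terms containing $\rho$ cancel. Take the supremum over $D$. □

### Proof of lemma 5

Let $w$ be the current hypothesis and $x$ the cut. Let $w+\delta$ be any point of $W\cap V'$. Then $\|\delta\|\le2$, so

$$\langle w+p\delta,x\rangle\le\langle w,x\rangle+2p\|x\|.$$

Lemma 3 thus applies with $c=\langle w,x\rangle+2p\|x\|$. Combining it with lemma 2, we find that for every $D$,

$$-\ln Z(V,w+p\delta,D)-\frac m{900\beta^2}\,U(w+p\delta,D)+0.16\,p\le(1-p)\,Q_m(V,w)+p\,Q_m(V',w+\delta).$$

Take the supremum over $D$. Since $w+p\delta\in W\cap V$, and by the choice of $w$,

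$$\Phi_m(V)+0.16\,p\le(1-p)\,\Phi_m(V)+0.01\,p+p\,Q_m(V',w+\delta).$$

Hence $Q_m(V',w+\delta)\ge\Phi_m(V)+0.15$. Take the infimum over $w+\delta\in W\cap V'$. □

### Proof of lemma 6

*Weights.* The norm $\nu(a)=\|\sum_j\varepsilon'_ja_jd_j\|_{L_2}$ on $\mathbb R^n$ is invariant under changes of sign of the coordinates, and $\nu(1,\dots,1)=b$. A supporting functional at $(1,\dots,1)$ therefore gives weights $p_j\ge0$ with $\sum p_j=1$ and

$$\nu(a)\ge b\sum_jp_j|a_j|\quad\text{for all }a. \tag{8}$$

Put $N_j=\lfloor p_jN\rfloor+1$ and $L=\sum N_j$. Then $N\le L\le N+n$, and $p_j/N_j\ge1/(2N)$ whenever $N_j\ge2$. Divide the $L$ rounds into consecutive blocks of sizes $N_1,\dots,N_n$, and write the labels as $y_{j,i}$.

*The space.* A *history of level $j$*, for $1\le j\le n$, is a labelling $h$ of the first $j-1$ blocks. To each such history attach a uniform sign $\sigma_h$ and a uniform index $\iota_h\in\{1,\dots,N_j\}$, all independent. These variables live on a finite uniform probability space $\Omega$. The space $L_2(\Omega;E)$ is isometric to an $\ell_2$-sum of copies of $E$.

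A full labelling $y$ has one history $h_j$ at each level $j$. It defines the independent uniform signs

$$\omega_j=\sigma_{h_j}\,y_{j,\iota_{h_j}},\qquad j=1,\dots,n,$$

which are also independent of all the indices $\iota_h$. The random vector $(\omega_1,\dots,\omega_{j-1})$ depends on $y$ only through $h=h_j$, and we denote it by $\omega^h$. It involves only the variables attached to proper prefixes of $h$.

For $h$ of level $j$ and $i\le N_j$, define

$$e_{h,i}=\mathbf 1[\iota_h=i]\;\sigma_h\;d_j(\omega^h)\in L_2(\Omega;E).$$

Let $E_0$ be the span of these vectors.

*Restriction to a path.* Fix $y$ and $v=\sum c_{h,i}e_{h,i}$. Take the conditional expectation of $v$ given the variables attached to $h_1,\dots,h_n$. The terms belonging to other histories vanish, because each carries its own independent sign $\sigma_h$. Put $z_{j,i}=y_{j,i}c_{h_j,i}$ and $\zeta_j=z_{j,\iota_{h_j}}$. Since conditional expectation is a contraction,

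$$\Big\|\sum_j\zeta_j\,\omega_j\,d_j(\omega_1,\dots,\omega_{j-1})\Big\|_{L_2}\le\|v\|. \tag{9}$$

The $\zeta_j$ are independent of each other and of $\omega$.

The $j$th term in (9) is a difference of two conditional expectations of the sum, so its norm is at most $2\|v\|$. This gives

$$|c_{h_j,i}|\le\frac{2\sqrt{N_j}}{\|d_j\|_{L_2}}\,\|v\|.$$

Every history lies on some path. The $e_{h,i}$ are therefore linearly independent, and their coordinate functionals $x_{h,i}\in E_0^*$ have norm at most $\kappa\sqrt L$, where $\kappa=2/\min_j\|d_j\|_{L_2}$.

Let $S_y$ present $x_{h_j,i}$ in round $(j,i)$. Property 1 and the bound on $s_1$ follow. For property 2, take

$$w_y=\sum_{j,i}y_{j,i}\,e_{h_j,i}=\sum_j\omega_j\,d_j(\omega_1,\dots,\omega_{j-1}).$$

This vector has the distribution of $\sum\varepsilon_jd_j$, so its norm is 1.

*Shattering.* Let $\|v\|\le1$, and let $\zeta'$ be a copy of $\zeta$ independent of $\zeta$ and $\omega$. The differences $\zeta_j-\zeta'_j$ are independent and symmetric. By (9), (8) and Jensen's inequality,

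$$2\ge\Big\|\sum_j(\zeta_j-\zeta'_j)\,\omega_jd_j\Big\|_{L_2}=\big(\mathbb E\,\nu(\zeta-\zeta')^2\big)^{1/2}\ge b\sum_jp_j\,\mathbb E|\zeta_j-\mathbb E\zeta_j|.$$

Let $\mu_j=\mathbb E\zeta_j$, which is the average of the $z_{j,i}$ over block $j$. In a block of size one, $z_{j,1}=\mu_j$. In every other block, $p_j/N_j\ge1/(2N)$. Therefore

$$\sum_{j,i}|z_{j,i}-\mu_j|\le\frac{4N}b. \tag{10}$$

Suppose that $k>n$ points of $S_y$ are $s$-shattered. They contain at least $(k-n)/2$ disjoint pairs, each lying within one block. By shattering, we can choose $v$ in the unit ball so that in every pair one value $z_{j,i}$ is at least $s$ and the other is at most $-s$. Each pair then contributes at least $2s$ to (10). Hence $(k-n)s\le4N/b$, which completes property 3. □
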